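\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Rn}{\mathfrak R_n^*}
\newcommand{\Opt}{\mathsf{Opt}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}

\title{Minimax Theory for Randomized Experiments Beyond Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider estimating the sample average treatment effect of $n$ units with binary potential outcomes, with a free choice of design and estimator. Sudijono, Dobriban and Tchetgen Tchetgen showed that the minimax risk is $n^{-1}-Kn^{-4/3}+o(n^{-4/3})$, where $K$ is an Airy constant. We prove that their remainder equals
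\[
n^{-5/3}\left\{\frac{4K^2}{15}+\frac{9}{10K}+\frac{2\pi^2/(3K)}{\log n+7\log\log n+c_*+o(1)}\right\}
\]
for an explicit constant $c_*$. In particular, the minimax risk has no complete asymptotic expansion in powers of $n$. The logarithm reflects a fine structure near zero treatment effect. There, every symmetric least favorable prior concentrates on a lattice, and the exact minimax estimator oscillates around the unbiased one. We identify the lattice and the oscillation. The risk expansion also holds for bounded outcomes.
\end{abstract}

\section{Introduction}

An experimenter who wants to learn an average treatment effect decides both how to randomize and how to analyze the data. The smallest worst-case mean squared error over these two decisions is the benchmark against which any particular procedure can be measured. Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT} and Hull \cite{Hull} recently expressed this benchmark as the value of a finite convex program, and the main theorem of \cite{SDT} gives its first two asymptotic terms.

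Those two terms come from a smooth prior and a smooth shrinkage rule. In this paper we show that the exact solution has additional structure on a shorter scale. We solve the problem on that scale and obtain the next terms of the minimax risk, with matching upper and lower bounds.

\subsection{Main Results}

Unit $i\in\{1,\dots,n\}$ has fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,1\}$, and the estimand is $\tau=n^{-1}\sum_i(Y_i(1)-Y_i(0))$. A design $\mathcal A$ is a law for the assignment $A\in\{0,1\}^n$. An estimator $\hat\tau$ is a function of $A$ and of the outcomes $Y_i=Y_i(A_i)$. The minimax risk is
\[
\Rn=\inf_{\mathcal A,\hat\tau}\ \sup_{(Y_i(1),Y_i(0))_{i\le n}}\E(\hat\tau-\tau)^2 .
\]
Let $a_1'$ be the largest zero of $\Ai'$, and let $K=-4^{1/3}a_1'\approx1.617$. Theorem 3.1 of \cite{SDT} states that $\Rn=n^{-1}-Kn^{-4/3}+o(n^{-4/3})$. Our main result, Theorem \ref{thm:main}, gives
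\begin{equation}\label{eq:main}
\Rn=\frac1n-\frac{K}{n^{4/3}}+\frac{C_A}{n^{5/3}}+\frac{2\pi^2}{3K}\cdot\frac{n^{-5/3}}{\log n+7\log\log n+c_*+o(1)},
\end{equation}
where
\[
C_A=\frac{4K^2}{15}+\frac9{10K}\approx1.254,\qquad c_*=6+\log\frac{9}{128\pi^6}\approx-3.523 .
\]
More precisely, we determine $\Rn$ up to $O(n^{-5/3}\log^{-3}n)$. Bernoulli randomization with an explicit estimator attains this accuracy. For outcomes in a bounded interval, the minimax risk is $\Rn$ times the squared length of the interval \cite[Theorem 2.3]{SDT}, so \eqref{eq:main} covers that case as well.

Section \ref{sec:local} bounds $\Rn$ by two variational problems on the real line, and Section \ref{sec:risk} solves them asymptotically. Section \ref{sec:structure} deduces properties of the exact solution. Near $\tau=0$, symmetric least favorable priors concentrate on a lattice with spacing asymptotic to $2\pi\sqrt{2/(n\log n)}$. The minimax estimator contains an oscillation with amplitude of order $n^{-3/4}(\log n)^{-5/4}$. As a result, for large $n$ it does not always shrink towards zero.

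\subsection{Related Work}

The closest work is \cite{SDT}. We use its reduction to a binomial model, which was found independently by Hull \cite{Hull}. We also start from its Airy estimator and prior, and from its use of Stein's identity for Rademacher sums. Hull further quantifies the cost of balanced designs, and Karwa and Airoldi \cite{KA} study joint minimaxity under interference. We know of no earlier expansion of $\Rn$ past $n^{-4/3}$. The link between second-order minimaxity and eigenvalue problems goes back to Levit \cite{Levit} and Bickel \cite{Bickel}.

Several other ideas are borrowed. Our lower bound is a discrete version of Brown's identity \cite{Brown}. Priors on lattices are familiar from sparse normal means \cite{Johnstone}. Trading the approximation of $|x|$ against the cost of Gaussian deconvolution also produces logarithms in functional estimation \cite{LNS,CL}. Our upper bound modifies the extremal band-limited minorant of $|x|$ from Beurling--Selberg theory \cite{Vaaler,Littmann,CV}. Describing interpolation nodes by a phase function is standard in that theory \cite{HV}, and our prior uses the formula that defines Clark measures \cite{Clark}. In our problem a Gaussian penalty replaces the band limit. Finding the optimal phase for this penalty is what yields the terms $7\log\log n+c_*$.

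\section{Reduction to a Local Problem}\label{sec:local}

Let $U_r$ be a sum of $r$ independent Rademacher variables. Under Bernoulli$(1/2)$ randomization, the statistic $X=\sum_i(2A_i-1)(2Y_i-1)$ has the law of $\theta+U_r$, where $\theta=n\tau$ and $r$ counts the units with no treatment effect. The parameter space is
\[
\Theta_n=\{(\theta,r)\in\Z^2: r\ge0,\ |\theta|+r\le n,\ \theta+r\equiv n \bmod 2\}.
\]
By \cite[Theorems 2.1 and 2.2]{SDT},
\begin{equation}\label{eq:reduced}
n^2\Rn=\min_{\hat\theta}\max_{\Theta_n}\E(\hat\theta(X)-\theta)^2 .
\end{equation}
The minimizer is unique, and we write it as $n\hat\tau_\Opt$. There is also a least favorable prior on $\Theta_n$, meaning one whose Bayes risk equals \eqref{eq:reduced}.

Let $Q$ be the probability density on $\R$ proportional to $\Ai((|t|-K)/4^{1/3})^2$, and let $h=-Q'/Q$. The second-order minimax estimator of \cite{SDT} is
\[
\hat\theta_0(X)=X-g(X),\qquad g(X)=n^{1/3}h(X/n^{2/3}).
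\]
It varies on the scale $n^{2/3}$. However, the largest possible variance $n-|\theta|$ has a corner at $\theta=0$, and the noise rounds off corners on the shorter scale $\sqrt n$. This leaves a bump $\sqrt n\,b(\theta/\sqrt n)$ in the risk of $\hat\theta_0$, where
\[
b(x)=\E|x+Z|-|x|,\qquad Z\sim N(0,1).
\]
We therefore modify both the estimator and the prior on the scale $\sqrt n$.

Write $\gamma$ for the standard normal density. We write $a\lesssim a'$ or $a=\tO(a')$ if $|a|\le C(\log n)^Ca'$ for large $n$, uniformly in all other variables. The symbol $O$ hides no logarithms, and constants $C$ may change between occurrences. The functions $f,u,\nu$ below depend on $n$.

A \emph{correction} is a pair of real functions $(f,u)$, with $f$ even and Lipschitz and $u$ odd and $C^2$, such that
\begin{equation}\label{eq:regular}
|f|+|f'|+|\gamma*u|+|\gamma*u'|\lesssim\frac1{1+x^2},\qquad |u|+|u'|+|u''|\lesssim\frac{n^{1/4}}{1+x^2}.
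\end{equation}
Its \emph{slack} and \emph{cost} are
\[
S_{f,u}=\gamma*(f+2u')-b,\qquad \mathcal C(f,u)=\int S_{f,u}+n^{-1/2}\int u^2 .
\]
A \emph{modulation} is an even $C^1$ function $\nu>-1$ such that, for some fixed $c>0$,
\[
|\nu(x)|+|\nu'(x)|\lesssim \exp(-|x|/\log^cn),\qquad \|\gamma*\nu\|_\infty+\|\gamma'*\nu\|_\infty\lesssim n^{-1/4}.
\]
Its \emph{gain} is
\[
\mathcal G(\nu)=-\int|x|\nu(x)\,dx-\sqrt n\int(\gamma'*\nu)^2 .
\]
Finally, set
\[
\mathcal M_n(J)=n-Kn^{2/3}+\Big(C_A+\frac J{2K}\Big)n^{1/3}.
\]

\begin{proposition}[From corrections to estimators]\label{prop:upper}
For each correction $(f,u)$, the estimator $\hat\theta$ given by \eqref{eq:estimator} satisfies, uniformly on $\Theta_n$,
\[
\E(\hat\theta-\theta)^2\le\mathcal M_n(\mathcal C(f,u))-\sqrt n\,S_{f,u}(\theta/\sqrt n)+\tO(n^{1/4}).
\]
\end{proposition}

\begin{proposition}[From modulations to priors]\label{prop:lower}
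For each modulation $\nu$, some prior on $\Theta_n$ has Bayes risk at least $\mathcal M_n(\mathcal G(\nu))-\tO(n^{1/4})$.
\end{proposition}

The prior lives on the boundary $r=n-|\theta|$. Apart from a truncation, it is proportional to $Q(\theta/n^{2/3})\{1+\nu(\theta/\sqrt n)\}$.

\section{Analysis of Minimax Risk}\label{sec:risk}

Let $L=L_n$ be the larger root of
\begin{equation}\label{eq:L}
e^{L}=\frac{3e^2}{\pi^3}\,L^{7/2}\sqrt n,
\end{equation}
and put
\[
\Omega=\sqrt L,\qquad d=\frac{2\pi}{\Omega},\qquad \kappa=\frac\pi2,\qquad J_n=\frac{2\pi^2}3\Big(\frac1L-\frac1{L^2}\Big).
\]

\begin{theorem}[Higher-order behavior of the minimax risk]\label{thm:main}
As $n\to\infty$,
\[
\Rn=\frac1n-\frac K{n^{4/3}}+\frac1{n^{5/3}}\left\{\frac{4K^2}{15}+\frac9{10K}+\frac{\pi^2}{3K(L_n+1)}+O\Big(\frac1{\log^3n}\Big)\right\}.
\]
In particular, \eqref{eq:main} holds.
\end{theorem}

We first give a heuristic, which the proofs do not use. Suppose that near zero, $1+\nu$ approximates point masses of size $d$ on $d\Z$. By the Euler--Maclaurin formula, $-\int|x|\nu\approx d^2/6=2\pi^2/(3\Omega^2)$. Gaussian smoothing damps the lowest frequency of the lattice by $e^{-\Omega^2/2}$. The second term of $\mathcal G$ is then $\sqrt n\,e^{-\Omega^2}$ up to powers of $\Omega$, which suggests $\Omega^2\approx\frac12\log n$.

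To refine this, let the spacing vary slowly. Place the masses where a phase $\psi(x)=\Omega x+\chi(x/\Omega)$ lies in $2\pi\Z$, with $\chi'(0)=0$. Smoothing $e^{i\psi}$ essentially shifts its argument by $i\Omega$, so the penalty is proportional to $\int|e^{i\chi(y+i)}|^2dy$. By the Poisson formula for a strip, $\chi'(0)$ is the average of $\Im\chi(y+i)$ with weight proportional to $\cosh^{-2}\kappa y$. The optimal $|e^{i\chi(y+i)}|$ is therefore proportional to $1/\cosh\kappa y$. This leads to the definitions
\begin{equation}\label{eq:phase}
\chi(y)=\int_0^y(\kappa a\coth\kappa a-1)\,da,\qquad \psi(x)=\Omega x+\chi(x/\Omega).
\end{equation}
Both of the following constructions use this phase.

\begin{proposition}\label{prop:dual}
There is a modulation with $\mathcal G(\nu)\ge J_n-O(L^{-3})$.
\end{proposition}

\begin{proposition}\label{prop:primal}
There are a correction $(f,u)$ and a function $S\ge0$ such that $S_{f,u}=S+\tO(n^{-1/4})$ and $\mathcal C(f,u)\le J_n+O(L^{-3})$.
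\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The four propositions and \eqref{eq:reduced} give
\begin{equation}\label{eq:value}
n^2\Rn=\mathcal M_n(J_n)+O(n^{1/3}L^{-3}).
\end{equation}
Now use $L^{-1}-L^{-2}=(L+1)^{-1}+O(L^{-3})$. Taking logarithms in \eqref{eq:L} gives $L\sim\frac12\log n$, and then $2(L+1)=\log n+7\log\log n+c_*+o(1)$.
\end{proof}

\section{Comparison to the Second-Order Solution}\label{sec:structure}

By Lemma \ref{lem:smooth}, the estimator $\hat\theta_0/n$ has risk
\[
n^{-1}-Kn^{-4/3}+\sqrt{2/\pi}\,n^{-3/2}+\tO(n^{-11/6})
\]
when all individual effects vanish. It is therefore not minimax to third order. The smooth prior, with $\nu=0$, attains the constant $C_A$ but has zero gain. The next two results show how the exact prior and estimator differ from these smooth approximations.

\begin{theorem}[Least favorable priors]\label{thm:comb}
For each $n$, take any least favorable prior that is invariant under $\theta\mapsto-\theta$. Let $\mu_n$ be the law of $\theta/(d\sqrt n)$ under this prior, multiplied by $(K/\pi)\,n^{1/6}\sqrt L$. Then $\mu_n$ converges vaguely to counting measure on $\Z$.
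\end{theorem}

With the same normalization, the smooth prior converges to Lebesgue measure. To describe the estimator, put
\[
\alpha_n=\sqrt{\pi^3/3}\;n^{-3/4}L^{-5/4},\qquad \psi_1(x)=\Omega x+\int_0^{x/\Omega}(\kappa a\tanh\kappa a-1)\,da .
\]

\begin{theorem}[The minimax estimator]\label{thm:wave}
Fix $B>0$, and let $\mathcal W_n$ be the set of possible values $j$ of $X$ with $|j|\le B\sqrt{nL}$. Then
\[
\hat\tau_\Opt(j)=\frac jn-\alpha_n\left\{\frac{\sin\psi_1(j/\sqrt n)}{\cosh(\kappa j/\sqrt{nL})}+\epsilon_n(j)\right\},\qquad \frac1{|\mathcal W_n|}\sum_{j\in\mathcal W_n}\epsilon_n(j)^2=O(1/L).
\]
In particular, the fraction of $j\in\mathcal W_n$ with $|\hat\tau_\Opt(j)|>|j|/n$ tends to $1/2$.
\end{theorem}

On $\mathcal W_n$ the Airy shrinkage is $\tO(n^{-5/6})$. The oscillation exceeds it only by a factor $n^{1/12}$, up to logarithms. The last conclusion is thus compatible with the shrinkage seen at moderate $n$ in \cite{SDT}.

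\section{Discussion}

The minimax problem has two relevant scales. Effects of order $n^{-1/3}$ determine the Airy term. Effects within logarithmic factors of $n^{-1/2}$ produce the lattice and the logarithmic term.

The new terms are not small at practical sample sizes. At $n=100$, the two-term formula gives $n\Rn\approx0.652$, while Theorem \ref{thm:main} without its remainder gives $0.718$. In \cite{SDT}, the maximum risk $1/99$ of complete randomization with difference in means is reported to exceed the optimum by about $40\%$. This corresponds to $n\Rn\approx0.72$. The comparison is only illustrative, since we have not made the constant in the remainder explicit. It remains open whether the expansion continues to all orders in $1/L_n$.

\appendix

\section{Proofs for Section \ref{sec:local}}\label{app:local}

Put $\e=n^{-1/3}$, $\sigma=\e^{1/2}$ and $\eta=\e^{3/2}=n^{-1/2}$, so that $n^{1/4}=\e^{-3/4}$. For $(\theta,r)\in\Theta_n$, write
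\[
x=\eta\theta,\qquad t=\sigma x,\qquad v=r/n,\qquad \Delta=\e^2(n-|\theta|-r)\ge0 .
\]
Then $1-v=\e(|t|+\Delta)=\eta|x|+\e\Delta$. Let $U'$ be an independent uniform variable on $[-1,1]$, and set
\[
\xi=x+\eta U_r,\qquad \xi^*=x+\eta(U_{r-1}+U'),\qquad T=\sigma\xi,
\]
with $\xi^*=\xi$ if $r=0$. Thus $|\xi-\xi^*|\le2\eta$ and $\E|T-t|\le\sigma$.

Conditioning on all but one sign gives Stein's identity $\E[U_r\varphi(U_r)]=r\E\varphi'(U_{r-1}+U')$. Hence, for $H\in C^1$, the estimator $X-n^{1/3}H(X/n^{2/3})$ has risk $n+n^{2/3}\mathcal R(H)$, where
\begin{equation}\label{eq:R}
\mathcal R(H)=-|t|-\Delta+\E H(T)^2-2v\,\E H'(\sigma\xi^*).
\end{equation}
We write $\mathcal Lk=2hk-2k'$. The properties of $h$, the functions $k_1,k_2$, and the constant $c_0=C_A-Q(0)$ are given in Lemma \ref{lem:airy}.

\begin{lemma}\label{lem:clt}
If $\varphi$ is Lipschitz and $|\varphi'(z)|\le \ell/(1+|z|)$, then $\E\varphi(\xi)$ and $\E\varphi(\xi^*)$ both equal $\gamma*\varphi(x)+O(\ell(\eta+\e\Delta))$. Also, $\E|\xi|-|x|=b(x)+O(\eta+\e\Delta)$.
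\end{lemma}

\begin{proof}
For $r\ge1$, the $L^1$-Wasserstein distance between $U_r/\sqrt r$ and $Z$ is $O(r^{-1/2})$ \cite[Chapter 4]{CGS}. So $\xi$ and $\xi^*$ are within $O(\eta)$ of $x+\sqrt vZ$ in that distance. For $0<\lambda\le1$,
\[
|\partial_\lambda\E\varphi(x+\lambda Z)|\le\frac{\ell\,\E[|Z|(1+|Z|)]}{1+|x|},\qquad \partial_\lambda\E|x+\lambda Z|=2\gamma(x/\lambda)\le 2\gamma(x).
\]
Integrate over $[\sqrt v,1]$, an interval of length at most $\eta|x|+\e\Delta$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Suppose $k'$ is Lipschitz and $|k(z)|+(1+|z|)|k'(z)|+|k''(z)|\lesssim1$. Then
\[
\mathcal R(h+\e k)=-K-\Delta+\sigma b(x)+\e\,\E\big[2|T|h'(T)+\mathcal Lk(T)\big]+\tO(\e^{3/2}+\e\Delta).
\]
\end{lemma}

\begin{proof}
Let $H=h+\e k$. Since $H'$ is Lipschitz, replacing $\sigma\xi^*$ by $T$ in \eqref{eq:R} costs $O(\e^2)$. Next,
\begin{align*}
(H^2-2H')(T)&=|T|-K+\e\mathcal Lk(T)+\tO(\e^2),\\
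2(1-v)H'(T)&=2\e|T|h'(T)+\tO(\e|T-t|+\e^2+\e\Delta).
\end{align*}
Add these, take expectations, and apply Lemma \ref{lem:clt} to $\E|T|-|t|=\sigma(\E|\xi|-|x|)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $F=f+\eta u^2$, $G(z)=\int_0^zF$ and $a=\int_\R F$. By \eqref{eq:regular}, $|F(z)|+|F'(z)|\lesssim(1+z^2)^{-1}$. Since $\int b=1$ and $\int u'=0$, we have $a=1+\mathcal C(f,u)$. Put $k=k_1+ak_2$ and $w=G/2+u$, and define
\begin{equation}\label{eq:estimator}
\hat\theta(X)=\hat\theta_0(X)-k(X/n^{2/3})-w(X/\sqrt n).
\end{equation}
This corresponds to $H=h+\e k+\e w(\cdot/\sigma)$. Lemmas \ref{lem:smooth} and \ref{lem:airy} give
\[
\mathcal R(h+\e k)=-K-\Delta+\sigma b(x)+\e\{c_0+aQ(0)\}-\tfrac12\e a\,\E|h(T)|+\tO(\e^{3/2}+\e\Delta).
\]
By \eqref{eq:R}, the difference $\mathcal R(H)-\mathcal R(h+\e k)$ is the sum of the following five terms. We write $\simeq$ for equality up to $\tO(\e^{5/4}+\e^{3/4}\Delta)$.
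\begin{enumerate}
\item $2\e^2\E[k(T)w(\xi)]\simeq0$, because $w\lesssim\e^{-3/4}$.

\item $\e\E[h(T)G(\xi)]\simeq\frac12\e a\,\E|h(T)|$. Indeed, $G(\xi)=\frac a2\sgn\xi+\tO((1+|\xi|)^{-1})$ and $|h(T)|\le C\sigma|\xi|$.

\item $2\e\E[h(T)u(\xi)]\simeq0$. To see this, write $2h(T)=K\sigma\xi+O(\e\xi^2)$. The remainder contributes $\tO(\e^2n^{1/4})$. By Lemma \ref{lem:clt} and Gaussian integration by parts,
\[
\E[\xi u(\xi)]=x\,\gamma*u(x)+\gamma*u'(x)+\tO(n^{1/4}(\eta+\e\Delta))=\tO(1+\Delta).
\]

\item $\e^2\E w(\xi)^2\simeq\sigma\E[\eta u(\xi)^2]\simeq\sigma\,\gamma*(\eta u^2)(x)$, by $G\lesssim1$ and Lemma \ref{lem:clt}.

\item $-v\sigma\E[(F+2u')(\xi^*)]\simeq-\sigma\,\gamma*(F+2u')(x)$. Here we apply Lemma \ref{lem:clt} with $\ell\lesssim n^{1/4}$. We then remove the factor $v$ using $\gamma*(F+2u')(x)\lesssim(1+x^2)^{-1}$.
\end{enumerate}
Summing,
\[
\mathcal R(H)\simeq-K+\e\{c_0+aQ(0)\}-\sigma S_{f,u}(x)-\Delta .
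\]
For large $n$, the term $-\Delta$ absorbs the error $\tO(\e^{3/4}\Delta)$. Finally, $c_0+aQ(0)=C_A+\mathcal C(f,u)/(2K)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $r=n-|\theta|$ throughout, and let $P_\theta(j)=\mathbb P_\theta(X=j)$. The index $j$ ranges over $\{-n,-n+2,\dots,n\}$, and $z=\eta j$. Let $R=\log^{c+2}n$, with $c$ from the definition of a modulation. Call a quantity negligible if it is $O(n^{-p})$ for every $p$. The tails of $\nu$, $\gamma*\nu$ and $\gamma'*\nu$ beyond $R$ are negligible. By Hoeffding's inequality, so is $\mathbb P(|U_r|\ge R\sqrt n)$.

For integers $|\theta|\le n$, set
\[
\pi_0(\theta)=\e^2Q(t),\qquad \pi_1(\theta)=\pi_0(\theta)\nu(x)1\{|x|\le R\},\qquad \Pi=\pi_0+\pi_1 .
\]
A Riemann sum differs from its integral by at most the mesh times the total variation. In particular, $\Pi$ has mass $1+\tO(\sigma)$. Our prior is its normalization. For $i=0,1$, define
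\[
D_i(j)=\sum_\theta\pi_i(\theta)P_\theta(j),\qquad N_i(j)=\sum_\theta\pi_i(\theta)(\hat\theta_0(j)-\theta)P_\theta(j),
\]
and let $D=D_0+D_1$ and $N=N_0+N_1$. Completing the square shows that every estimator satisfies
\begin{equation}\label{eq:square}
\sum_\theta\Pi\,\E_\theta(\hat\theta-\theta)^2=\sum_\theta\Pi\,\E_\theta(\hat\theta_0-\theta)^2-\sum_j\frac{N^2}D+\sum_jD\Big(\hat\theta-\hat\theta_0+\frac ND\Big)^2 .
\end{equation}

\noindent\textit{Average risk of $\hat\theta_0$.}
Lemma \ref{lem:smooth}, with $k=0$ and $\Delta=0$, gives
\[
\mathcal R(h)+K=\sigma b(x)+2\e|t|h'(t)+\tO(\e^{3/2}).
\]
Also, $Q(t)=Q(0)+\tO(\e)$ for $|x|\le3R$, and
\[
\int b\nu=\int|x|(\gamma*\nu-\nu)=-\int|x|\nu+\tO(n^{-1/4}).
\]
Passing from sums to integrals, we obtain
\begin{equation}\label{eq:avg}
n^{2/3}\sum_\theta\Pi\,(\mathcal R(h)+K)=n^{1/3}\Big\{C_A-Q(0)\int|x|\nu\Big\}+\tO(n^{1/4}).
\end{equation}

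\noindent\textit{Local approximations.}
The local limit theorem \cite[Chapter VII]{Petrov} states that $\mathbb P(U_r=m)=2r^{-1/2}\gamma(m/\sqrt r)+O(1/r)$, uniformly in $m\equiv r\bmod2$. Thus $P_\theta(j)=2\eta\{\gamma(z-x)+\tO(\eta)\}$ for $|x|\le3R$. For $|z|\le2R$ we have $g(j)\lesssim\sqrt n\,\e$, and it follows that
\begin{equation}\label{eq:local}
\begin{aligned}
D_0(j)&=2\e^2Q(0)\{1+\tO(\e)\},\\
D_1(j)&=2\e^2Q(0)\{\gamma*\nu(z)+\tO(\e)\},\\
N_1(j)&=2\e^2Q(0)\sqrt n\,\{-\gamma'*\nu(z)+\tO(\e)\}.
\end{aligned}
\end{equation}
On this range $D=D_0(1+\tO(n^{-1/4}))$. The mesh in $z$ is $2\eta$ and $\gamma'*\nu\lesssim n^{-1/4}$, so
\begin{equation}\label{eq:N1}
\sum_{|z|\le2R}\frac{N_1^2}{D_0}=n^{1/3}Q(0)\sqrt n\int(\gamma'*\nu)^2+\tO(n^{1/4})=\tO(n^{1/3}).
\end{equation}

\noindent\textit{The smooth prior.}
We claim that
\begin{equation}\label{eq:N0}
\sum_jN_0^2/D_0=O(1).
\end{equation}
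Let $\E_0$ and $\|\cdot\|$ denote expectation and the $L^2$ norm under the normalization of $\pi_0$. Put $\mu(X)=\E_0[X-\theta\mid X]$. The claim says that $\|\mu(X)-g(X)\|=O(1)$.

For $0\le\theta<n$, binomial probabilities satisfy
\[
(j-\theta)P_\theta(j)=(n-\theta)\{P_{\theta+1}(j)-P_\theta(j)\}.
\]
Multiply by $\pi_0$ and sum by parts over $\theta\ge0$. Do the same over $\theta\le0$ by symmetry. The two boundary terms at zero cancel, and $\theta=0$ has been counted twice. Therefore
\[
\mu(j)=\E_0[g_1(\theta)\mid X=j]-\frac{\pi_0(0)\,jP_0(j)}{D_0(j)},
\]
where $g_1$ is odd and, for $\theta\ge1$,
\[
g_1(\theta)=(n-\theta+1)\exp\Big(\int_{t-\e^2}^th\Big)-(n-\theta)=g(\theta)+O(1+t^2).
\]
The last term in the formula for $\mu$ has norm $O(1)$. Indeed, on $|z|\le2R$ we have $D_0\ge\pi_0(0)$ and $P_0\le C\eta$, so this range contributes $O(\e^2\eta n)$ to the squared norm. The remaining range is negligible because $D_0\ge\pi_0(0)P_0$. Hence
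\[
\|\mu(X)-\E_0[g(\theta)\mid X]\|=O(1),\qquad \|\mu(X)\|=O(n^{1/3}).
\]
Taylor's theorem gives $g(\theta)=g(X)-g'(X)(X-\theta)+O((X-\theta)^2/n)$, where $g'=O(n^{-1/3})$. Conditioning on $X$ yields
\[
\|\E_0[g(\theta)\mid X]-g(X)\|\le Cn^{-1/3}\|\mu(X)\|+O(1)=O(1),
\]
which proves \eqref{eq:N0}.

\medskip\noindent\textit{Combining.}
For $|z|>2R$, both $D_1$ and $N_1$ are negligible. The pairs $(N,D)$ and $(N_0,D_0)$ lie in a convex cone $\{|N|\le CnD\}$, on which $N^2/D$ has Lipschitz constant $O(n^2)$. By \eqref{eq:N0}, this range contributes $O(1)$ to $\sum N^2/D$. On $|z|\le2R$, use \eqref{eq:N1}, \eqref{eq:N0} and Cauchy--Schwarz. The result is
\[
\sum_j\frac{N^2}D=n^{1/3}Q(0)\sqrt n\int(\gamma'*\nu)^2+\tO(n^{1/4}).
\]
Insert this and \eqref{eq:avg} into \eqref{eq:square}, drop the last sum, and divide by the mass of $\Pi$. Since $Q(0)=1/(2K)$, the proposition follows.
\end{proof}

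\section{Proofs for Section \ref{sec:risk}}

We use the convention $\hat\varphi(\omega)=\int\varphi(x)e^{-i\omega x}dx$ and write $y=x/\Omega$. By \eqref{eq:L}, $n^{1/4}\le e^{L/2}\lesssim n^{1/4}$.

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $\delta=L^{-3}$, and define
\[
\Xi(z)=e^{i\psi(z)-\delta(1+z^2)},\qquad \Psi=\frac{\Xi}{1-\Xi},\qquad \nu(x)=2\Re\Psi(x).
\]
By Lemma \ref{lem:phase}, $|\Xi(x+is)|\le e^{-\delta(1+x^2)}$ for $0\le s\le\Omega$ and large $n$. So $\Psi$ is analytic and rapidly decreasing in this strip, which justifies the contour shifts below. The function $\nu$ is even, it satisfies $1+\nu=(1-|\Xi|^2)/|1-\Xi|^2>0$, and $|\nu|+|\nu'|\lesssim(1+|x|)e^{-\delta x^2}$.

On the upper edge of the strip, Lemma \ref{lem:phase} gives $|\Xi|\le Ce^{-L}/\cosh\kappa y$ and $\Xi'/\Xi=i\Omega+O((1+|y|)/\Omega)$. More precisely,
\begin{equation}\label{eq:Gamma}
\Gamma(x):=\Psi'(x+i\Omega)=\frac{i\Omega e^{1-L}e^{i\psi_1(x)}}{2\cosh\kappa y}\Big\{1+O\Big(\frac{1+y^2}L\Big)\Big\}.
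\end{equation}
Shift the convolution integral to that edge and use $|\gamma(x-i\Omega)|=e^{L/2}\gamma(x)$. This gives $|\gamma*\Psi|+|\gamma*\Psi'|\lesssim e^{-L/2}$, so $\nu$ is a modulation.

\medskip\noindent\textit{First term of the gain.}
Deform $[0,\infty)$ into $[0,i\Omega]\cup[i\Omega,i\Omega+\infty)$ to obtain
\[
-\int|x|\nu=-4\Re\int_0^\infty z\Psi(z)\,dz=4\int_0^\Omega s\Psi(is)\,ds+O(Le^{-L}).
\]
By Lemma \ref{lem:phase}, $\Xi(is)\in[e^{-\Omega s-\delta},1)$. Expanding the geometric series gives
\[
-\int|x|\nu\ge\frac4L\sum_{m\ge1}\frac{e^{-m\delta}}{m^2}-O(Le^{-L})\ge\frac{2\pi^2}{3L}-O(L^{-3}).
\]

\noindent\textit{Second term of the gain.}
We have
\begin{equation}\label{eq:mult}
\widehat{\gamma*\Psi'}(\omega)=e^{\Omega\omega-\omega^2/2}\,\hat\Gamma(\omega)=e^{L/2}e^{-(\omega-\Omega)^2/2}\,\hat\Gamma(\omega).
\end{equation}
Thus $\|\gamma*\Psi'\|_2^2\le e^L\|\Gamma\|_2^2$, and
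\[
\Big|\int(\gamma*\Psi')^2\Big|=\frac1{2\pi}\Big|\int e^{-\omega^2}\hat\Gamma(\omega)\hat\Gamma(-\omega)\,d\omega\Big|\le\|\Gamma\|_2^2 .
\]
Since $\int\cosh^{-2}\kappa y\,dy=4/\pi$, equation \eqref{eq:Gamma} gives $\|\Gamma\|_2^2=\pi^{-1}L^{3/2}e^{2-2L}(1+O(1/L))$. Now $\gamma'*\nu=2\Re(\gamma*\Psi')$, so \eqref{eq:L} yields
\[
\sqrt n\int(\gamma'*\nu)^2\le2\sqrt n\,(e^L+1)\|\Gamma\|_2^2=\frac{2\pi^2}{3L^2}+O(L^{-3}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:primal}]
Take $E_0,E_1,\vartheta,\beta$ from Lemma \ref{lem:minorant}. Put $q(y)=\kappa^2/\sinh^2\kappa y$ and
\[
\Lambda(w)=\int_0^1(1-a)^3\cos(aw)\,da=\frac{6(\cos w-1+w^2/2)}{w^4}\asymp\frac1{1+w^2}.
\]
For a constant $C_1$ to be chosen, define
\[
S_1(x)=\frac{8\pi}{3\Omega^5}\,q(y)\sin^2\frac{\psi(x)}2,\qquad S(x)=S_1(x)-dE_1(x/d)+C_1\Omega^{-5}\Lambda(\Omega x).
\]
These functions are even, with $S_1\lesssim e^{-|y|}$ and $S\lesssim(1+x^2)^{-1}$.

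\medskip\noindent\textit{Positivity.}
Let $S_0(x)=\frac d3\sinc^2(x/d)=\frac{8\pi}{3\Omega^5}y^{-2}\sin^2(\Omega x/2)$. Since $|y^2q(y)-1|+|\chi(y)|\le Cy^2$, we have $|S_1-S_0|\le C\Omega^{-5}$. With $\vartheta=\vartheta(x/d)$,
\[
S_1(x)-dE_1(x/d)=(1-\vartheta)S_1+\vartheta(S_1-S_0)\ge-\frac{C\Omega^{-5}}{1+\Omega^2x^2}.
\]
So $S\ge0$ for a large fixed $C_1$. The same comparison shows that, uniformly in $w$,
\begin{equation}\label{eq:Slimit}
S(dw)/d=E_0(w)+O(L^{-2}).
\end{equation}

\noindent\textit{Fourier transform.}
For $m\in\{-1,0,1\}$ and $0<\lambda\le3/2$, let
\[
W_m(s)=\int_{\Im y=-\lambda}q(y)e^{im\chi(y)}e^{-isy}\,dy .
\]
By Lemma \ref{lem:phase}, $qe^{im\chi}$ is $O(e^{-\kappa|\Re y|/2})$ as $|\Re y|\to\infty$ in the strip $|\Im y|\le3/2$. Its only pole in this strip is at zero. Thus $W_m$ does not depend on $\lambda$. Moreover, $W_m$ and its first two derivatives are $O(e^{-\lambda s})$ on $\R$ for each fixed such $\lambda$.

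The function $S_1$ is analytic at zero. We may therefore shift the contour in its Fourier integral and then expand the squared sine. Set
\[
M(\omega)=\hat S(\omega)+2/\omega^2,\qquad s=\Omega\omega-L .
\]
For $\omega>0$ we obtain
\begin{equation}\label{eq:M}
M(\omega)=\frac{2\pi}{3L^2}\{2W_0(s+L)-W_1(s)-W_{-1}(s+2L)\}+d^2\beta\Big(\frac\omega\Omega\Big)+\frac{\pi C_1}{L^3}\Big(1-\frac\omega\Omega\Big)_+^3,
\end{equation}
where the first summand is $\hat S_1(\omega)$. Hence $M$ is $C^2$ on $[1,\infty)$, and for $m\le2$,
\begin{equation}\label{eq:Mbound}
M^{(m)}(\omega)\lesssim1\quad(1\le\omega\le\Omega),\qquad M^{(m)}(\omega)\lesssim e^{-3s/2}\quad(\omega\ge\Omega).
\end{equation}
The first bound uses $S_1\lesssim e^{-|y|}$.

Next we evaluate $\hat S_1(0)$. A primitive of $q$ is $-\kappa\coth\kappa y$, so $W_0(0)=-\pi$. Also, $W_{-1}(L)=O(e^{-L})$. The residue of $q(y)e^{i\chi(y)+iLy}$ at zero is $iL$, so moving the contour to $\Im y=1$ gives $W_1(-L)=-2\pi L+O(e^{-L})$. As $\int E_1=1/6$,
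\begin{equation}\label{eq:intS}
\int S=\frac{2\pi}{3L^2}(2\pi L-2\pi)-\frac{d^2}6+O(L^{-3})=\frac{2\pi^2}3\Big(\frac1L-\frac2{L^2}\Big)+O(L^{-3}).
\end{equation}

\noindent\textit{The correction.}
Fix a smooth even function $\zeta$ with values in $[0,1]$, equal to one on $[-4/3,4/3]$ and zero outside $[-3/2,3/2]$. Let $\varrho$ be the Schwartz function with $\hat\varrho=\zeta e^{\omega^2/2}$. Define
\[
f=\varrho*S+|\cdot|-\varrho*|\cdot|,\qquad 2i\omega\,\hat u(\omega)=\{\zeta(\omega/\Omega)-\zeta(\omega)\}\,e^{\omega^2/2}M(\omega).
\]
Because $\varrho$ is even with integral one, $|\cdot|-\varrho*|\cdot|$ and its derivative decrease rapidly. Thus $f$ satisfies \eqref{eq:regular}.

The function $u$ is real and odd. On the support of $\hat u$ in $(0,\infty)$ we have $s\le L/2$, and $\omega^2=L+2s+s^2/L$. By \eqref{eq:Mbound}, the functions $\hat u$ and $e^{-\omega^2/2}\hat u$, together with their first two derivatives, are $\tO(e^{L/2})$ and $\tO(1)$ respectively. Their supports have length $O(\Omega)$. Two integrations by parts in the inversion formula give the rest of \eqref{eq:regular}.

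We have $\hat b=2(1-e^{-\omega^2/2})/\omega^2$ and $\hat f=\hat\varrho M-2/\omega^2$. It follows that
\[
\widehat{S_{f,u}}=\hat S-\{1-\zeta(\omega/\Omega)\}M .
\]
For $\omega>0$ the last term vanishes unless $s\ge L/3$, so its $L^1$ norm is $\tO(e^{-L/2})$ by \eqref{eq:Mbound}. Hence $S_{f,u}=S+\tO(n^{-1/4})$ and $\int S_{f,u}=\int S$.

\medskip\noindent\textit{The penalty.}
By Plancherel's theorem,
\[
\int u^2\le\frac1{4\pi}\int_1^{3\Omega/2}\frac{e^{\omega^2}M^2}{\omega^2}\,d\omega=\frac{e^L}{4\pi L^{3/2}}\int_{\Omega-L}^{L/2}p(s)M^2\,ds,\qquad p(s)=\frac{e^{2s+s^2/L}}{(1+s/L)^2}.
\]
On this interval,
\begin{equation}\label{eq:p}
p(s)\le e^{2s}+CL^{-1}\max(e^{s/2},e^{11s/4}).
\end{equation}
For $s<-L/2$ this follows from $p\le Le^s$. For $|s|\le L/2$ it follows from $(1+s/L)^{-2}\le1+C|s|/L$ and $e^{s^2/L}\le1+s^2e^{|s|/2}/L$.

Taking $\lambda=1/8$ and $\lambda=3/2$ gives $|W_1(s)|^2\le C\min(e^{-s/4},e^{-3s})$. Taking $\lambda=1$ and using Lemma \ref{lem:phase} gives
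\[
\int_\R e^{2s}|W_1(s)|^2ds=2\pi\int_\R|q(y-i)e^{i\chi(y-i)}|^2dy=2\pi\int_\R\frac{4\kappa^4\,dy}{e^2\cosh^2\kappa y}=\frac{2\pi^4}{e^2}.
\]
So $\int p|W_1|^2\le2\pi^4/e^2+O(1/L)$ by \eqref{eq:p}.

For $\omega\ge1$, equation \eqref{eq:M} and Lemma \ref{lem:minorant} show that
\[
\Big|M+\frac{2\pi}{3L^2}W_1(s)\Big|\le CL^{-3}(1+|s|^3)1\{s\le0\}+Ce^{-3(s+L)/2}.
\]
The right side has norm $O(L^{-3})$ in $L^2(p\,ds)$. For the first term this follows from \eqref{eq:p}, and for the second from $p(s)e^{-3(s+L)}\le Le^{-L}$. The triangle inequality and \eqref{eq:L} now give
\[
n^{-1/2}\int u^2\le\frac{n^{-1/2}e^L}{4\pi L^{3/2}}\Big(\frac{2\pi}{3L^2}\Big)^2\frac{2\pi^4}{e^2}\,(1+O(1/L))=\frac{2\pi^2}{3L^2}+O(L^{-3}).
\]
Adding \eqref{eq:intS} completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:structure}}

\begin{proof}[Proof of Theorem \ref{thm:comb}]
Let $\varphi$ be either $\pm\Lambda$ or a real even Schwartz function with $\hat\varphi$ supported in $[-3\pi/2,3\pi/2]$. Then $S_\varphi=d\,\varphi(\cdot/d)$ has spectrum in $|\omega|\le3\Omega/4$. Add to the correction of Proposition \ref{prop:primal} the pair
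\[
f_\varphi=\varrho*S_\varphi,\qquad 2i\omega\,\hat u_\varphi=(1-\zeta)e^{\omega^2/2}\hat S_\varphi .
\]
The sum is a correction by the same integrations by parts, and its slack increases by $S_\varphi$. We have $\|u\|_2\lesssim n^{1/4}$ and $\|u_\varphi\|_2\lesssim e^{9L/32}\lesssim n^{9/64}$. The cost therefore increases by $d^2\int\varphi+\tO(n^{-7/64})$.

Average the bound of Proposition \ref{prop:upper} under the least favorable prior. The average risk is at least \eqref{eq:value}. After division by $n^{1/3}d^2/(2K)$, this reads
\[
\int\{S(dw)/d+\varphi(w)\}\,\mu_n(\mathrm dw)\le\int\varphi+O(L^{-2}).
\]
Apply this with $0$, $\varphi$ and $-\varphi$. As $S\ge0$,
\begin{equation}\label{eq:tests}
\int d^{-1}S(dw)\,\mu_n(\mathrm dw)\to0,\qquad\int\varphi\,\mathrm d\mu_n\to\int\varphi .
\end{equation}
By the symmetry of $\mu_n$, the second limit also holds without the evenness of $\varphi$.

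The choice $\varphi=\Lambda$ bounds $\int(1+w^2)^{-1}\mathrm d\mu_n$. Hence every subsequence has a further subsequence with a vague limit $\mu_\infty$, and along it the integrals of Schwartz functions converge. The function $E_0$ is continuous and positive off $\Z$, so \eqref{eq:Slimit} and \eqref{eq:tests} show that $\mu_\infty$ is supported on $\Z$.

Fix $m\in\Z$ and a real Schwartz function $\varphi_0$ with $\varphi_0(0)=1$ and spectrum in $[-\pi/2,\pi/2]$. The test function $\varphi(w)=\sinc(w-m)\varphi_0(w-m)$ has integral one, equals one at $m$, and vanishes at all other integers. Thus $\mu_\infty\{m\}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wave}]
Use the modulation of Proposition \ref{prop:dual} and the notation of Appendix \ref{app:local}. Apply \eqref{eq:square} to $\hat\theta=n\hat\tau_\Opt$. Its average risk is at most $n^2\Rn$, so by Proposition \ref{prop:lower} and \eqref{eq:value}, the last sum in \eqref{eq:square} is $O(n^{1/3}L^{-3})$.

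On $\mathcal W_n$, equation \eqref{eq:local} gives $D\asymp n^{-2/3}$ and
\[
\hat\theta_0(j)-\frac{N(j)}{D(j)}=j+\sqrt n\,\gamma'*\nu(z)-\frac{N_0(j)}{D(j)}+\tO(n^{1/6}).
\]
Using \eqref{eq:N0} and $|\mathcal W_n|\asymp\sqrt{nL}$, we get
\begin{equation}\label{eq:close}
\frac1{|\mathcal W_n|}\sum_{j\in\mathcal W_n}\big\{n\hat\tau_\Opt(j)-j-\sqrt n\,\gamma'*\nu(z)\big\}^2=O(\sqrt nL^{-7/2})=O(n^2\alpha_n^2/L).
\end{equation}

It remains to approximate $\gamma'*\nu$. On the upper edge of the strip, $\Xi'/\Xi-i\Omega=O((1+|y|)/\Omega)$ and $(\Xi'/\Xi)'=O(1/L)$. Differentiating $\Psi'=\Xi'/(1-\Xi)^2$ thus gives
\[
|\Gamma'-i\Omega\Gamma|\le C(1+y^2)e^{-L}/\cosh\kappa y .
\]
By \eqref{eq:mult} and $1-e^{-a^2/2}\le|a|$,
\[
\|\gamma*\Psi'-e^{L/2}\Gamma\|_2\le e^{L/2}\|\Gamma'-i\Omega\Gamma\|_2=O(\Omega^{1/2}e^{-L/2}).
\]
Equation \eqref{eq:L} says that $\Omega e^{1-L/2}=\sqrt n\,\alpha_n$. Taking real parts and using \eqref{eq:Gamma}, we obtain
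\[
\frac1\Omega\int\Big\{\frac{\gamma'*\nu(x)}{\sqrt n\,\alpha_n}+\frac{\sin\psi_1(x)}{\cosh\kappa y}\Big\}^2dx=O(1/L).
\]
On $|x|\le B\Omega$ the integrand has total variation $\tO(n^{1/4})$, so we may pass to its Riemann sum with mesh $2\eta$. Together with \eqref{eq:close}, this proves the bound on $\epsilon_n$.

Finally, $\psi_1'/\Omega\to1$ uniformly on $|x|\le B\Omega$. So $\psi_1(z)$ is asymptotically equidistributed modulo $2\pi$ on each half of $\mathcal W_n$. For all but a vanishing fraction of $j\in\mathcal W_n$, the difference $\hat\tau_\Opt(j)-j/n$ therefore has the sign of $-\sin\psi_1(z)$ and is smaller than $|j|/n$ in absolute value. This gives the last claim.
\end{proof}

\section{Miscellaneous Lemmas}

\begin{lemma}[Airy identities]\label{lem:airy}
The function $h$ is odd, is nonnegative on $[0,\infty)$, and satisfies $h^2-2h'=|t|-K$ and $|h|\le C\min(|t|,|t|^{1/2})$. Its derivative is bounded, and $h'$ and $|t|h'$ are Lipschitz. Moreover, $Q(t)\le Ce^{-|t|}$,
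\[
Q(0)=\frac1{2K},\qquad c_0:=2\int|t|h'Q=\frac{4K^2}{15}+\frac2{5K}.
\]
There are odd $C^1$ functions $k_1,k_2$, with $k_i$ and $(1+|t|)k_i'$ bounded and $k_i'$ Lipschitz, such that
\[
\mathcal Lk_1=c_0-2|t|h',\qquad \mathcal Lk_2=Q(0)-|h|/2 .
\]
\end{lemma}

\begin{proof}
The equation for $h$ follows from $\Ai''(z)=z\Ai(z)$. We have $\Ai'(a_1')=0$, and $\Ai>0>\Ai'$ on $(a_1',\infty)$. This gives $h(0)=0$, $h'(0)=K/2$ and the sign of $h$. The Airy asymptotics \cite[\S9.7]{DLMF} give the bound on $Q$ and
\[
h(t)=(t-K)^{1/2}+\tfrac12(t-K)^{-1}+O(t^{-5/2}),\qquad t\to\infty .
\]
They hold in a complex sector, so this expansion may be differentiated. The stated bounds on $h$ follow.

For $t\ge0$, set
\[
k_1=-\frac15\Big\{1+\Big(t+\frac{2K}3\Big)h+\Big(\frac{2K}3t-2t^2-\frac2K\Big)h'\Big\},\qquad k_2=\frac{h'}{2K}-\frac14 .
\]
Both vanish at zero, and we extend them as odd functions. The expansion of $h$ gives $k_1=-\frac12+O(t^{-1/2})$ and $k_2=-\frac14+O(t^{-1/2})$, and these relations may again be differentiated. For $t>0$,
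\[
\mathcal L1=2h,\qquad \mathcal Lh=2h'+2(t-K),\qquad \mathcal Lh'=1 .
\]
The product rule then gives $\mathcal Lk_1=\frac{4K^2}{15}+\frac2{5K}-2th'$ and $\mathcal Lk_2=\frac1{2K}-\frac h2$. Finally, $Q\mathcal Lk=-2(Qk)'$, so $\int_0^\infty Q\mathcal Lk=2Q(0)k(0)$. Taking $k=h'$ evaluates $Q(0)$, and taking $k=k_1$ evaluates $c_0$.
\end{proof}

\begin{lemma}[The phase]\label{lem:phase}
The function $\chi$ in \eqref{eq:phase} is odd, real on $\R$, and analytic in $|\Im y|<2$. For real $y$:
\begin{enumerate}
\item $|\chi(y)|\le Cy^2$, and $|\Im\chi(y+i\lambda)|\le\frac32\kappa|y|+C$ for $|\lambda|\le\frac32$.
\item For $0\le\lambda\le1$, we have $\Im\chi(y+i\lambda)\ge-\lambda$ and $i\chi(i\lambda)\ge0$.
\item $\chi(y+i)=\int_0^y(\kappa a\tanh\kappa a-1)\,da+i\log\{2e^{-1}\cosh\kappa y\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Im\chi(y+i\lambda)=\int_0^\lambda\Re\chi'(y+ia)\,da$. The first claim follows from $|\chi'(y)|\le C|y|$ and from $\chi'(y+ia)=\kappa|y|+O(1)$ for $|a|\le3/2$. For the second claim, use
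\[
\Re\{(s+it)\coth(s+it)\}=\frac{s\sinh2s+t\sin2t}{\cosh2s-\cos2t}\ge0,\qquad t\cot t\le1\qquad(0\le t\le\pi/2).
\]
For the third, integrate $\chi'(y+i)=\kappa(y+i)\tanh\kappa y-1$ starting from $\chi(i)=i(\log2-1)$. This value follows from $\int_0^{\pi/2}t\cot t\,dt=\frac\pi2\log2$.
\end{proof}

\begin{lemma}[The extremal minorant of the absolute value]\label{lem:minorant}
Let $\sinc w=\sin(\pi w)/(\pi w)$. There is an even continuous function $\vartheta$, with $0\le\vartheta(w)\le1/(5w^2)$ and $\vartheta(w)<1$ for $w\ne0$, that has the following property. Put $E_0=\frac13(1-\vartheta)\sinc^2$ and $E_1=\frac13\vartheta\sinc^2$. Then $\int E_1=1/6$, and for $t>0$,
\[
\hat E_1(2\pi t)=\frac1{2\pi^2t^2}-\beta(t),\qquad \beta(t)=\Big\{\frac{\cot\pi t}{2\pi}+\frac{1-t}{2\sin^2\pi t}-\frac{1-t}3\Big\}1\{t<1\}.
\]
The function $\beta$ is $C^2$ on $(0,\infty)$ and satisfies $|\beta(t)|\le Ct^{-2}(1-t)_+^3$.
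\end{lemma}

\begin{proof}
Vaaler \cite[Theorem 6]{Vaaler} shows that
\[
V(w)=\frac{\sin^2\pi w}{\pi^2}\Big\{\frac2w+\sum_{m\in\Z}\frac{\sgn m}{(w-m)^2}\Big\}
\]
has an integrable derivative, with $\widehat{V'}(2\pi t)=2\{\pi t(1-|t|)\cot\pi t+|t|\}1\{|t|<1\}$. Define $E_0(w)=|w|-wV(w)$. For $w>0$, the identities $\sum_m\sinc^2(w-m)=1$ and $\sum_{m\ge0}(w+m)^{-2}=\int_0^\infty ae^{-wa}(1-e^{-a})^{-1}da$ give
\[
E_0(w)=\frac{\sin^2\pi w}{\pi^2}\,2w\int_0^\infty\Big(\frac a2\coth\frac a2-1\Big)e^{-wa}\,da .
\]
The expression in parentheses equals $\sum_{m\ge1}2a^2/(a^2+4\pi^2m^2)$. It is positive and lies between $a^2/12-a^4/720$ and $a^2/12$. This defines $\vartheta$ and proves its bounds.

Away from the origin, the distributional transform of $|w|$ is $-2/\omega^2$, and that of $wV(w)$ is $\partial_\omega\{\widehat{V'}(\omega)/\omega\}$. Also, $\widehat{\sinc^2}(2\pi t)=(1-|t|)_+$. These facts give the formula for $\hat E_1$. Letting $t\downarrow0$ gives $\int E_1=1/6$. Expanding at $t=1$ shows that the expression in braces in $\beta$ is analytic there and vanishes to third order.
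\end{proof}

\end{document}
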